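# No Constant-Factor Approximation for the Optimal Low-Rank Mechanism unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism and the Low-Rank Mechanism (LRM) answer a batch of linear queries under $\epsilon$-differential privacy. They factor the workload as $W=BL$ and add Laplace noise to the queries in $L$. Their accuracy depends on solving a nonconvex program for $B$ and $L$. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the optimum of this program within any constant factor. Unless NP has randomized quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm achieves a factor of $(\log n)^{\alpha}$, where $n$ is the domain size and $\alpha>0$ is an absolute constant. The results concern workloads with arbitrary rational weights, and they place no restriction on the number of strategy queries. They also hold for the inner dimension recommended for LRM, for its relaxed program, and for the maximum per-query variance.

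## 1. Introduction

Differential privacy [7] protects individuals by perturbing the statistics published about them. When a batch of queries is correlated, the place where noise is added matters. For example, suppose that a batch asks for the same count three times. Perturbing the three answers separately gives total squared error $54/\epsilon^2$. Perturbing the count once and repeating the result gives $6/\epsilon^2$.

The matrix mechanism of Li et al. [12] and the LRM of Yuan et al. [18] search for such savings systematically. They write the $m\times n$ workload matrix as $W=BL$, answer the *strategy* $L$ with the Laplace mechanism, and multiply the noisy answers by $B$. The least error achievable in this way is $2\,\mathrm{opt}(W)/\epsilon^2$, where

$$
\mathrm{opt}(W)=\inf\Big\{\|B\|_F^2:\ W=BL,\ \ \sum_s|L_{sj}|\le1\text{ for all }j\Big\}.\tag{1}
$$

The central problem in both papers is to solve (1) for an arbitrary workload. Yuan et al. use an augmented Lagrangian method, whose convergence proof assumes a global optimum of each nonconvex subproblem. The corresponding problem for Gaussian noise is a semidefinite program [8], so one might hope for an efficient constant-factor approximation in the Laplace case. We show that this is unlikely.

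**Theorem 1.** *There is an absolute constant $\alpha>0$ such that the following hold for rational workload matrices.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\mathrm{opt}(W)$ within any constant factor.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized quasi-polynomial-time algorithm approximates $\mathrm{opt}(W)$ within a factor of $(\log n)^\alpha$.*

Program (1) asks for vectors, the columns of $B$, whose symmetric convex hull contains every column of $W$. If these vectors had to come from a given list, it would be natural to encode a labeling problem in the choice. The difficulty is that a strategy may use any real vectors, of any length, with arbitrary cancellations. Our proof addresses this in three steps.

1. **Encoding labels.** Each label has its own orthonormal basis. A workload column splits into two halves, supplied by a consistent pair of labels. Each half carries an unwanted component that only a matching half cancels.
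2. **Enforcing the list.** We take a $c$-fold Cartesian power of this arrangement. A product of listed vectors is useful in all $c$ directions, whereas the other parts of a vector cannot be shared between directions. Departing from the list therefore costs a factor of order $c$.
3. **Excluding mixtures.** A strategy can still use parts of many bases, or superpose listed vectors. Independent random rotations let us refute all such strategies at once by an explicit linear map.

Section 2 discusses earlier work, and Section 3 collects the tools. Section 4 constructs the workload, Section 5 analyzes its error, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

### 2.1 Differential Privacy Mechanisms

Li et al. [12] formulate strategy selection as a semidefinite program with rank constraints. Yuan et al. [18] and McKenna et al. [14] use local optimization. Recent work studies the Laplace factorization cost of one particular workload, prefix sums [1, 5].

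The Gaussian program gives a simple approximation of (1) within a factor $O(\mathrm{rank}(W))$. Its solution needs only $r=\mathrm{rank}(W)$ rows, and the $\ell_1$ and $\ell_2$ norms on $\mathbb R^r$ differ by at most $\sqrt r$. We know of no published hardness result for (1).

Hardt and Talwar [11] and Bhaskara et al. [3] give mechanisms whose error is within polylogarithmic factors of the best $\epsilon$-differentially private mechanism. These are not Laplace matrix mechanisms, and Theorem 1 does not apply to them.

### 2.2 Hardness of Related Problems

Program (1) is a form of dictionary learning with $\ell_1$-bounded coefficients. Tillmann [17] proves hardness for dictionary learning that counts nonzero coefficients and limits the dictionary size. Program (1) does neither.

Bhattiprolu [4] proves inapproximability of the $\ell_1\to\ell_2$ distortion of a subspace, and Barak et al. [2] prove it for the $2\to4$ norm. Both problems concern a single sparse vector rather than a whole dictionary. The constant-factor hardness in [2] uses a subexponential reduction and was stated under the Exponential Time Hypothesis, which has since been reported false (see [13]). The reduction for Theorem 1(a) runs in polynomial time.

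Several of our ingredients are borrowed. The use of 3-coloring to obtain many disjoint solutions of a labeling problem is due to Feige et al. [9]. Lemma 2 combines Gluskin's random polytope argument [10] with Maurey's sampling method [6].

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The integer $g$ is the gap parameter, and it is assumed to exceed an absolute constant. All $o(\cdot)$ estimates are as $g\to\infty$, uniformly in the input graph.

### 3.1 Batch Linear Queries

A database is a vector $x\in\mathbb R^n$, and neighboring databases are at $\ell_1$ distance at most one. For a decomposition that is feasible in (1), the mechanism releases $B(Lx+\xi)$, where $\xi$ has independent Laplace entries of scale $1/\epsilon$. It is $\epsilon$-differentially private and has expected squared error $2\|B\|_F^2/\epsilon^2$ [18]. The number $r$ of rows of $L$ is the *inner dimension*.

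If every column of $E$ has norm at most $\delta$, then

$$
\mathrm{opt}(W+E)\le4\,\mathrm{opt}(W)+4m^2\delta^2.\tag{2}
$$

To see this, decompose $E$ with left factor $\delta\sqrt m\,I$, concatenate the two decompositions, and rescale by two.

### 3.2 A Labeling Problem

We use two known results.

* There is a constant $\psi>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic [9]. We call these *yes-graphs* and *no-graphs*.
* If a two-prover game has constant-size answers and value bounded away from one, then its $\ell$-fold parallel repetition has value $2^{-\Omega(\ell)}$ [16].

**Lemma 1.** *From a 5-regular graph on $N$ vertices one can construct, in time $N^{O(\log g)}$:*

* *a simple $d$-regular bipartite graph on $M$ vertices;*
* *a set of $Q$ slots at each vertex;*
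* *a class $\pi_e(y)\in[q]$ for each edge $e$ and each slot $y$ at an endpoint of $e$.*

*Here $g^{25}\le Q\le g^{O(1)}$, $q<Q$, and $Q^8\le d\le Q^{10}$. Say that slots at opposite ends of $e$ match, written $y\sim y'$, if $\pi_e(y)=\pi_e(y')$.*

*(a) For a yes-graph, the slots at each vertex can be tagged bijectively by $\mathbb Z_Q$ so that equally tagged slots match on every edge.*

*(b) For a no-graph, every choice of one slot per vertex matches on at most a $g^{-25}$ fraction of the edges.*

### 3.3 Random Matrices

A *random rotation* of $\mathbb R^h$ is a Haar-distributed element of $SO(h)$. Let $f$ be a function of independent random rotations of $\mathbb R^h$ that is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then [15, Theorem 5.17]

$$
\Pr[f\ge\mathbb Ef+\delta]\le\exp\!\big(-(h-2)\delta^2/(24\lambda^2)\big).\tag{3}
$$

The next lemma says that random columns in $\mathbb R^k$ cannot be covered by a moderate number of vectors much shorter than $\sqrt k$.

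**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ consist of $k^6$ independent $N(0,I/k)$ vectors in $\mathbb R^k$. With probability tending to one as $k\to\infty$, every $w\in\Omega$ has $|w|\le2$, and the following holds.*

*Let $\Pi$ be any orthogonal projection of rank at least $k/2$. Let $(f_s)$ be any family of at most $k^4$ nonzero vectors with*

$$
|f_s|^2\le c_0k,\qquad\sum_s\exp(-c_0k/|f_s|^2)\le c_0k.
$$

*Then $\Pi w$ is at distance more than $c_0$ from $\mathrm{conv}\{0,\pm f_s\}$ for some $w\in\Omega$.*

## 4. Workload Construction

Fix an instance from Lemma 1, and set

$$
c=Q^3,\qquad\tau=(MQ)^c,\qquad p=2q\tau^{50},\qquad h=p^{2d},\qquad k=p^{d-1}h.
$$

For large $g$, $\tau$ exceeds any fixed power of $Q$, and $\log k=o(\tau)$. The *base space* is

$$
H=(\mathbb R^p)^{\otimes d}\otimes\mathbb R^h .
$$

We call its first $d$ factors *registers*. Split the edges into $d$ perfect matchings, and assign the $\kappa$-th matching to register $\kappa$. Each vertex then has one edge in each register.

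### 4.1 Listed Vectors

Let $D$ be the cyclic shift on $\mathbb R^q$. For each $a\in[q]$, take an independent random rotation $O_a$ of $\mathbb R^{\tau^{50}}$, and form the skew-symmetric orthogonal $p\times p$ matrix

$$
S_a=\begin{pmatrix}0&O_a\otimes D^a\\-(O_a\otimes D^a)^T&0\end{pmatrix}.
$$

For each edge $e$, take an independent random rotation $T_e$ of $\mathbb R^p$. Let $t_{e,i}$ and $z_{e,a,i}$ be the $i$-th columns of $T_e$ and $T_eS_a$, and put

$$
\beta^{\pm}_{e,a,i}=(t_{e,i}\pm z_{e,a,i})/\sqrt2 .
$$

The matrices $(I\pm S_a)/\sqrt2$ are orthogonal, so $(\beta^\pm_{e,a,i})_{i\in[p]}$ is an orthonormal basis for each sign. The matrices $S_a$, and $S_a^TS_{a'}$ for $a\ne a'$, have zero diagonal. Hence $t_{e,i},z_{e,1,i},\dots,z_{e,q,i}$ are orthonormal. For every class $a$,

$$
t_{e,i}=(\beta^+_{e,a,i}+\beta^-_{e,a,i})/\sqrt2.\tag{4}
$$

**Definition 1 (Listed Vectors).** Let $y$ be a slot at a vertex whose edges, in register order, are $e_1,\dots,e_d$. For each $\mathbf i=(i_1,\dots,i_d)\in[p]^d$, take an independent random rotation $G_{y,\mathbf i}$ of $\mathbb R^h$. The *base vectors* of $y$ are

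$$
\Big(\bigotimes_{\kappa=1}^d\beta^{\pm}_{e_\kappa,\pi_{e_\kappa}(y),i_\kappa}\Big)\otimes(\text{a column of }G_{y,\mathbf i}),\qquad\mathbf i\in[p]^d.
$$

The sign is $+$ on the left side of the graph and $-$ on the right. A *listed vector* is a tensor product of $c$ base vectors.

The base vectors of one slot form an orthonormal basis of $H$. The listed vectors therefore form $\tau$ orthonormal bases of $H^{\otimes c}=\mathbb R^m$, where $m=(pk)^c$.

### 4.2 Blocks and Columns

**Definition 2 (Cells and Blocks).** Let $e$ be an edge in register $\kappa$, and let $i\in[p]$. Identify the product of the other factors of $H$ with $\mathbb R^k$. The *cell* $(e,i)$ is the subspace of vectors

$$
t_{e,i}\otimes w_0+\sum_{a=1}^qz_{e,a,i}\otimes w_a,\qquad w_0,\dots,w_q\in\mathbb R^k.\tag{5}
$$

Its *members* are the base vectors with $i_\kappa=i$ that belong to slots at the ends of $e$. Its *target map* is $\iota w=t_{e,i}\otimes w$.

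A *block* $\mathcal B$ is the tensor product of a cell in one of the $c$ positions, called its *direction*, with a fixed base vector in each other position. Its members and its target map $\iota_{\mathcal B}$ are obtained by the same tensor product. The orthogonal projection onto it is $P_{\mathcal B}$.

A block has $2Qk$ members. Each listed vector is a member of $cd$ blocks, one for each direction and register. Hence there are $cd\tau m/(2Qk)$ blocks. Averaging over the orthonormal bases above shows that a uniformly random block satisfies

$$
\mathbb E\,\iota_{\mathcal B}\iota_{\mathcal B}^T=\frac km I,\qquad\mathbb E\,P_{\mathcal B}=\frac{(q+1)k}{m}I.\tag{6}
$$

Draw $\Omega$ as in Lemma 2. **The workload $W$ has one column $\iota_{\mathcal B}w$ for each block $\mathcal B$ and each $w\in\Omega$.**

**Lemma 3.** *With probability $1-o(1)$, the following hold.*

*(a) Distinct base vectors have inner product at most $\tau^{-23}$ in absolute value.*

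*(b) The projections $P,P'$ onto distinct cells of the same register satisfy $\|PP'\|\le\tau^{-23}$.*

*(c) For all edges $e\ne e'$, all classes $a,a'$, and all $f,f'\in[0,1]^p$ with averages $\bar f,\bar f'$,*

$$
\frac1p\sum_{i,i'}\langle\beta^+_{e,a,i},\beta^-_{e',a',i'}\rangle^2f_if'_{i'}\le\bar f\bar f'+\frac1\tau.
$$

A yes-graph allows a strategy to use only a $1/Q$ fraction of the bases. Put $U=k\tau m/Q$.

**Lemma 4.** *For a yes-graph, if $|w|\le2$ for all $w\in\Omega$, then $\mathrm{opt}(W)\le8U$. This bound is attained with inner dimension $\tau m/Q$ and with $BB^T$ a multiple of the identity.*

## 5. Error Analysis

### 5.1 Lower Bound for Arbitrary Decompositions

We first describe how an arbitrary vector looks inside the blocks. The essential feature of the next lemma is that the bound on the remainders does not grow with the number $c$ of directions.

**Lemma 5.** *Assume the conclusions of Lemma 3. For every $u\in\mathbb R^m$ with $|u|\le\tau$, there are coefficients $\hat u(\phi)$, indexed by the listed vectors, and remainders $\rho_{\mathcal B}(u)\in\mathcal B$, with the following properties. At most $2\tau^{10}$ coefficients are nonzero, and*

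$$
\sum_\phi\hat u(\phi)^2\le2|u|^2,\qquad\sum_{\mathcal B}|\rho_{\mathcal B}(u)|^2\le2d|u|^2.
$$

*For every block,*

$$
\Big|P_{\mathcal B}u-\sum_{\phi\text{ member of }\mathcal B}\hat u(\phi)\phi-\rho_{\mathcal B}(u)\Big|\le\frac2\tau.
$$

It remains to understand sparse combinations of members.

**Definition 3 (Inconsistent Pattern).** Fix a cell. Let $C$ be a matrix with one row for each member and at most $Q^3k$ columns. Let $k\nu_y$ be the sum of the squared entries in the rows of slot $y$. We call $C$ an *inconsistent pattern* if:

* each column has at most $2\tau^{10}$ nonzero entries;
* each row has squared norm at most $g^3$;
* $\|C\|_F^2\le g^2k$ and $\sum_{y\sim y'}\nu_y\nu_{y'}\le g^{-19}$.

The last sum is over matching pairs on the edge of the cell, with $y$ on the left.

**Lemma 6.** *With probability $1-o(1)$, the following holds for every cell and every inconsistent pattern $C$. There are a linear map $F$ from the cell to $\mathbb R^k$ and an orthogonal projection $\Pi_0$ of corank $o(k)$ such that*

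$$
F\iota=I,\qquad\|F\|\le3\sqrt q,\qquad\Big|\Pi_0F\sum_\phi C_{\phi s}\phi\Big|\le4g^{-2}\quad\text{for every column }s.
$$

Thus $F$ preserves the target, while every vector of the pattern becomes short outside a small subspace. The lemma also applies to blocks, since each block is an isometric copy of a cell. Together with Lemmas 2 and 5, it gives the lower bound.

**Lemma 7.** *For a no-graph, $\mathrm{opt}(W)\ge gU$ with probability $1-o(1)$.*

**Theorem 2.** *A randomized algorithm, given $g$ and a 5-regular graph on $N$ vertices, runs in time $N^{g^{O(1)}}$ and outputs a rational workload $W'$ and a number $U\ge1$. With probability $1-o(1)$,*

$$
\mathrm{opt}(W')\le36U\ \text{ for a yes-graph},\qquad\mathrm{opt}(W')\ge gU/5\ \text{ for a no-graph}.
$$

Theorem 1 follows by choosing $g$.

### 5.2 Variants of the Program

Yuan et al. [18] use $r=1.2\,\mathrm{rank}(W)$ by default, and they allow a small residual in the decomposition. Neither change removes the hardness.

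**Theorem 3.** *Both parts of Theorem 1 hold, under the same assumptions, for each of the following variants of (1).*

*(a) The inner dimension is $\lfloor\theta\,\mathrm{rank}(W)\rfloor$, for any fixed $\theta>1$.*

*(b) The constraint $W=BL$ is replaced by $\|W-BL\|_F\le\gamma$, for any fixed $\gamma>0$.*

*(c) The objective is the largest squared row norm of $B$, which is proportional to the maximum per-query variance.*

## 6. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient strategy search for the Laplace matrix mechanism comes within a constant factor of the best strategy on all workloads. Such a guarantee must restrict the workload or use a different family of mechanisms.

Our reduction is randomized, and its workloads have general rational weights. It does not give hardness for 0/1 workloads. It also uses a number of tensor factors that is polynomial in the gap, which limits the gap to a power of $\log n$. We do not determine whether polynomial factors are NP-hard.

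## Appendix A. Proofs

### Lemma 1

Consider the following game on the input graph. The left prover receives an edge and returns distinct colors for its ends. The right prover receives a random end of that edge and returns a color. They win if they agree.

For a no-graph the value is at most $1-\psi/2$. Repeat the game $\ell=O(\log g)$ times, so that this value falls to at most $g^{-25}$ and $Q:=6^\ell\ge g^{25}$. Put $q=3^\ell$.

The slots at a left vertex are its $6^\ell$ answers. The slots at a right vertex are $2^\ell$ copies of each of its $3^\ell$ answers. On an edge, the class of a slot is the right-hand answer that it specifies.

The game graph is simple, with left degree $2^\ell$ and right degree $5^\ell$. Replace each left vertex by $2^\ell Q^8$ copies, each right vertex by $5^\ell Q^8$ copies, and each edge by a complete bipartite graph. The result is simple and regular of degree $d=10^\ell Q^8$. Choosing a random copy of each vertex shows that the value has not increased. This proves (b).

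For (a), fix a proper coloring. Permuting the three colors separately in each of the $\ell$ coordinates gives $Q$ winning strategies. At each vertex, they use every left answer once, or every right answer $2^\ell$ times. Number the strategies by $\mathbb Z_Q$, and assign them to distinct slots at each vertex. ∎

### Lemma 2

Put $\delta=10^{-3}$, $\omega=\delta^2/48$ and $c_0=\omega/12$. The bound $|w|\le2$ follows from Gaussian concentration. First fix $\Pi$ and the vectors $f_s$.

Consider a point $\sum_s\lambda_sf_s$ with $\sum_s|\lambda_s|\le1$. Round each $\lambda_s$, independently and without bias, to an adjacent multiple $n_s\omega/|f_s|^2$ with $n_s\in\mathbb Z$. The expected squared error of the sum is at most $\omega$, and $\mathbb E\sum_s|n_s|/|f_s|^2\le1/\omega$. By Markov's inequality, some outcome has error at most $\sqrt{3\omega}=\delta/4$ and satisfies $\sum_s|n_s|/|f_s|^2\le3/\omega$.

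The number of integer vectors satisfying the last inequality is at most

$$
e^{3c_0k/\omega}\prod_s\sum_{j\in\mathbb Z}e^{-c_0k|j|/|f_s|^2}
\le\exp\Big(\frac k4+4\sum_se^{-c_0k/|f_s|^2}\Big)\le e^{k/2}.
$$

So $e^{k/2}$ balls of radius $\delta/4$ cover the hull.

Bounding the Gaussian density by its maximum shows that $\Pi w$ lies in a given ball of radius $\delta$ with probability at most $(3\delta)^{k/2}$. Hence $\Pi w$ is within $\delta/2$ of the hull with probability at most $e^{-2k}$. This happens for all $w\in\Omega$ with probability at most $e^{-2k^7}$.

The admissible tuples $(\Pi,(f_s))$ have a $1/k$-net that consists of $\exp(O(k^5\log k))$ admissible tuples. Moving to a net point changes each relevant distance by at most $3/k$. A union bound over the net finishes the proof. ∎

### Lemma 3

An entry of a random rotation in dimension $b$ exceeds $\tau^{-24}$ in absolute value with probability at most $2\exp(-b\tau^{-48}/2)$.

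**(a)** Distinct base vectors of the same slot are orthogonal. Base vectors of different slots have independent uniform factors in $\mathbb R^h$. Apply the tail bound with $b=h$, and take a union bound.

**(b)** Suppose that $(e,i)\ne(e',i')$. Consider an inner product between one of $t_{e,i},z_{e,a,i}$ and one of $t_{e',i'},z_{e',a',i'}$. It is either zero or, up to sign, an entry of a random rotation in dimension at least $\tau^{50}$. There are $\tau^{O(1)}$ such inner products, so all are at most $\tau^{-24}$ in absolute value with probability $1-o(1)$. Then $\|PP'\|\le(q+1)\tau^{-24}\le\tau^{-23}$.

**(c)** The matrix $A$ of inner products between the two bases is a random rotation of $\mathbb R^p$. For $f,f'\in\{0,1\}^p$, the function $\|\mathrm{diag}(f)A\,\mathrm{diag}(f')\|_F$ is 1-Lipschitz in $A$ and has mean square $p\bar f\bar f'$. By (3), it exceeds $\sqrt{p\bar f\bar f'}+\sqrt p/(4\tau)$ with probability $\exp(-\Omega(p^2/\tau^2))$. Take a union bound over the $4^p$ pairs and over all edges and classes. Bilinearity extends the inequality to $[0,1]^p$. ∎

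### Lemma 4

Tag the slots as in Lemma 1(a). Select the listed vectors whose $c$ slots have tags summing to zero. They form $\tau/Q$ orthonormal bases.

Consider a column $\iota_{\mathcal B}w$ with cell $(e,i)$. Let $\chi$ be the sum of the tags in the $c-1$ fixed positions of $\mathcal B$. The slots with tag $-\chi$ at the two ends of $e$ have a common class $a$. By (4),

$$
t_{e,i}\otimes w=(\beta^+_{e,a,i}\otimes w+\beta^-_{e,a,i}\otimes w)/\sqrt2 .
$$

The members of these two slots are orthonormal bases of $\beta^+_{e,a,i}\otimes\mathbb R^k$ and $\beta^-_{e,a,i}\otimes\mathbb R^k$. The column is therefore a combination of selected vectors, with coefficients of $\ell_1$ norm at most $\sqrt{2k}\,|w|\le\sqrt{8k}$.

Let the columns of $B$ be the selected vectors multiplied by $\sqrt{8k}$. Then $BB^T=(8k\tau/Q)I$ and $\|B\|_F^2=8U$. ∎

### Lemma 5

We use an approximate Bessel inequality.

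*Claim.* Let $P_j$ be orthogonal projections with $|P_ju|\ge\eta>0$. Suppose that $|\langle P_ju,P_{j'}u\rangle|\le\eta^4/(4|u|^2)$ for $j\ne j'$. Then $\sum_j|P_ju|^2\le2|u|^2$.

To prove this, suppose otherwise, and take a minimal subfamily whose sum $\Sigma$ exceeds $2|u|^2$. Then $\Sigma\le3|u|^2$, and the subfamily has at most $\Sigma/\eta^2$ elements. Consequently,

$$
\Sigma^2=\Big\langle u,\sum_jP_ju\Big\rangle^2\le|u|^2\Big(\Sigma+\frac{\Sigma^2}{4|u|^2}\Big)\le\frac74|u|^2\Sigma,
$$

which is a contradiction.

**The coefficients.** Set $\hat u(\phi)=\langle u,\phi\rangle$ when this has absolute value at least $\tau^{-4}$, and set $\hat u(\phi)=0$ otherwise. By Lemma 3(a), the claim applies with $\eta=\tau^{-4}$. It gives $\sum\hat u(\phi)^2\le2|u|^2$. Hence at most $2\tau^{10}$ coefficients are nonzero, and $\sum|\hat u(\phi)|\le2\tau^6$.

Lemma 3(a) also shows that every combination of at most $2\tau^{10}$ listed vectors, or base vectors, satisfies

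$$
\Big|\sum\lambda_\phi\phi\Big|^2\le2\sum\lambda_\phi^2.\tag{7}
$$

Put $u'=u-\sum\hat u(\phi)\phi$. Expanding the square and using (7) gives $|u'|\le|u|$. Moreover, $|\langle u',\phi\rangle|\le2\tau^{-4}$ for every listed vector $\phi$.

**The remainders.** A base vector is a member of one cell in each register. By Lemma 3(b), its projection onto any cell of which it is not a member has norm at most $\tau^{-23}$. With Lemma 3(a), the same follows for listed vectors and blocks.

Let $\mathcal B\ne\mathcal B'$ be blocks whose cells use the same register. We compute $P_{\mathcal B}P_{\mathcal B'}$ position by position.

* If the directions are equal, then either the cells or some fixed base vectors differ. The product has norm at most $\tau^{-23}$.
* If the directions differ, the same bound holds unless the blocks have a common member $\phi$. In that case the product equals $\phi\phi^T$.

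In all cases, $|\langle P_{\mathcal B}u',P_{\mathcal B'}u'\rangle|\le4\tau^{-8}$.

Let $\rho_{\mathcal B}(u)=P_{\mathcal B}u'$ when this vector has norm at least $1/\tau$, and let it be zero otherwise. Apply the claim to $u'$ with $\eta=1/\tau$, once for each register and to all $c$ directions together. This gives $\sum|\rho_{\mathcal B}(u)|^2\le2d|u|^2$.

Finally, non-members contribute at most $2\tau^6\tau^{-23}$ to $P_{\mathcal B}u$, and a discarded remainder contributes less than $1/\tau$. ∎

### Lemma 6

Fix the rotations $T_e$ and $O_a$ so that Lemma 3(c) holds. We first treat one cell and one pattern $C$, using the randomness of the rotations $G_{y,\mathbf i}$. Put $\eta=g^{-2}$.

**The map $F$.** Group the members by class and side, and write

$$
\sum_\phi C_{\phi s}\phi=\sum_{a,\pm}\beta^\pm_{e,a,i}\otimes v_{s,a,\pm}.
$$

Let $V$ be the matrix whose columns are $v_s=(v_{s,a,\pm})_{a,\pm}\in(\mathbb R^k)^{2q}$. We use three maps on $(\mathbb R^k)^{2q}$:

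* $J$ sums the $2q$ components;
* $R$ exchanges components $(a,+)$ and $(a,-)$ for every $a$;
* $P$ is the spectral projection of $VV^T$ for the eigenvalues above $\eta^2$.

Thus $\|(I-P)V\|\le\eta$ and $P\preceq VV^T/\eta^2$.

For a vector of the form (5), define $\tilde w_{a,\pm}=\pm w_a$, and let $F$ send the vector to $w_0-JP\tilde w$. Then $F\iota=I$ and $\|F\|\le\sqrt{1+4q}\le3\sqrt q$.

For column $s$ of the pattern we have $w_0=Jv_s/\sqrt2$ and $\tilde w=(I-R)v_s/\sqrt2$. Therefore

$$
F\sum_\phi C_{\phi s}\phi=\frac{J(I-P)v_s+JPRv_s}{\sqrt2}.\tag{8}
$$

We control the two terms by two estimates.

**First estimate: matching halves have little overlap.** Let $X_{ss'}=\sum_a\langle v_{s,a,+},v_{s',a,-}\rangle$, so that $V^TRV=X+X^T$.

For an index $\mathbf i$ in the cell, let $h\nu_y(\mathbf i)$ be the squared Frobenius norm of the corresponding $h$ rows of $C$. Then $0\le\nu_y(\mathbf i)\le g^3$, and the average of $\nu_y(\mathbf i)$ is $\nu_y$. Let $\beta_{y,\mathbf i}$ be the product of the $d-1$ register factors outside the register of the cell.

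Expand $X_{ss'}$ as a sum over $(y,\mathbf i,y',\mathbf i')$. Distinct terms are uncorrelated, because $h$ is even and so each rotation can be negated without changing the joint law. For independent rotations,

$$
\mathbb E\langle Gx,G'x'\rangle^2=|x|^2|x'|^2/h.
$$

It follows that

$$
\mathbb E\|X\|_F^2=h\sum_{y\sim y'}\sum_{\mathbf i,\mathbf i'}\langle\beta_{y,\mathbf i},\beta_{y',\mathbf i'}\rangle^2\,\nu_y(\mathbf i)\,\nu_{y'}(\mathbf i').
$$

The graph is simple, so the two endpoints use distinct edges in each of the other $d-1$ registers. Apply Lemma 3(c) to these registers one at a time. This gives

$$
\mathbb E\|X\|_F^2\le k\Big(\sum_{y\sim y'}\nu_y\nu_{y'}+\frac{Q^2g^6d}{\tau}\Big)\le2g^{-19}k.
$$

The sparsity and row bounds give $\|C\|^2\le2\tau^{10}g^3$, by Cauchy–Schwarz. Also $V=AC$ for a matrix $A$ with $\|A\|\le\sqrt Q$. A change in the rotations changes $A$ by the same amount in Frobenius norm. Hence $\|X\|_F$ is $2\sqrt Q\|C\|^2$-Lipschitz. By (3),

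$$
\|X\|_F\le g^{-9}\sqrt k\tag{9}
$$

except with probability at most $e^{-pk}$.

**Second estimate: summing components rarely increases length.** Let $Z=[(I-P)V\ \ \ P]$, with columns $z_j$, and put

$$
Y=\Big(\sum_j(|Jz_j|-|z_j|)_+^2\Big)^{1/2}.
$$

We have $\|Z\|\le2$ and $\|Z\|_F^2\le8qk$.

To analyze $Y$, multiply each $G_{y,\mathbf i}$ on the left by a fresh random rotation $G_{a,\pm}$, shared by all slots of class $a$ on side $\pm$. This preserves the joint law of the original rotations. It replaces $V$ by $KV$ and $P$ by $KPK^T$, where $K=\bigoplus_{a,\pm}(I\otimes G_{a,\pm})$.

Condition on the original rotations, and let $Y_K$ be the expression for $Y$ with $KZ$ in place of $Z$. For a fixed vector $z$, the cross terms in $|JKz|^2$ have mean zero and are uncorrelated. Thus

$$
\mathbb E\big(|JKz|^2-|z|^2\big)^2\le2|z|^4/h,
$$

and so $\mathbb EY_K^2\le16qk/h$. As a function of the fresh rotations, $Y_K$ is $2p^{(d-1)/2}$-Lipschitz. By (3), $Y_K\le\sqrt k/\tau$ except with probability at most $e^{-pk}$.

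Since $\|JKPK^T\|_F=\|JKP\|_F$ and the law is unchanged, we conclude that, with the same probability,

$$
\sum_s\big(|J(I-P)v_s|-\eta\big)_+^2\le\frac k{\tau^2},\qquad
\|JP\|_F\le\|P\|_F+\frac{\sqrt k}\tau.\tag{10}
$$

**All patterns.** Rounding the entries of a pattern toward zero, to multiples of $1/k$, preserves Definition 3. The number of rounded patterns, over all cells, is

$$
\exp\!\big(O(Q^3k\tau^{10}\log k)\big)\le e^{\tau^{13}k}.
$$

Since $p\ge\tau^{50}$, with probability $1-o(1)$ estimates (9) and (10) hold for all of them. Assume this, together with Lemma 3(a).

**The projection.** Fix a rounded pattern. By (7), $\|V\|_F^2\le2g^2k$, so $\mathrm{rank}(P)\le2g^6k$. We obtain three bounds.

* By (10), at most $g^4k/\tau^2$ columns have $|J(I-P)v_s|>2\eta$.
* By (10), $\|JP\|_F\le2g^3\sqrt k$. Hence at most $4k/g^2$ singular values of $JP$ exceed $g^4$.
* By (9), $\|PRV\|_F^2\le\eta^{-2}\|V^TRV\|_F^2\le4g^{-14}k$. Hence at most $4k/g^2$ columns have $|PRv_s|>g^{-6}$.

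Let $\Pi_0$ project away from the vectors (8) of these exceptional columns, and from the left singular vectors of these large singular values. Its corank is $o(k)$. By (8), every column has image of norm at most $3g^{-2}$ under $\Pi_0F$.

Undoing the rounding adds $O(\sqrt q\,\tau^5/k)\le g^{-2}$ to this bound. ∎

### Lemma 7

Assume the conclusions of Lemmas 2, 3 and 6. Suppose that $W=BL$ is feasible in (1) with $\|B\|_F^2\le gU$. Let $b_s$ be the columns of $B$.

**Step 1: remove very long columns.** Let $\Lambda$ be the orthogonal projection onto the span of the columns with $|b_s|>\tau\sqrt k$. Its rank is at most $gU/(\tau^2k)\le m/\tau$. Put $u_s=(I-\Lambda)b_s/\sqrt k$. Then

$$
|u_s|\le\tau,\qquad\sum_s|u_s|^2\le g\tau m/Q.
$$

Apply Lemma 5 to each $u_s$. Define the *mass* of a listed vector by $\mu(\phi)=\sum_s\hat u_s(\phi)^2$. The average mass is at most $2g/Q$. Call $\phi$ *heavy* if $\mu(\phi)>g^3$. Let $\nu(\phi)$ be zero for heavy vectors, and $\mu(\phi)$ otherwise.

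**Step 2: choose a block.** For a block $\mathcal B$, let $\nu_y$ be the average of $\nu$ over its members from slot $y$. We claim that a uniformly random block satisfies all of the following with probability $1-o(1)$:

$$
\sum_{\phi\text{ member}}\mu(\phi)\le g^2k,\qquad\sum_s|\rho_{\mathcal B}(u_s)|^2\le\frac{g^2k}c,\tag{11}
$$

$$
\sum_s|P_{\mathcal B}u_s|^2\le\tau^2k,\qquad\|\Lambda\iota_{\mathcal B}\|_F^2\le\frac k{\sqrt\tau},\tag{12}
$$

$$
\sum_{y\sim y'}\nu_y\nu_{y'}\le g^{-19}.\tag{13}
$$

By Lemma 5 and the count of blocks, the two sums in (11) have expectations at most $4gk$ and $4gk/c$. By (6), the two quantities in (12) have expectations at most $g\tau k$ and $k/\tau$. Markov's inequality gives (11) and (12).

For (13), condition on the direction and on the $c-1$ fixed base vectors. Then $\nu$ is a function on base vectors, and the cell $(e,i)$ is uniform. Let $\bar\nu_y$ be the average of $\nu$ over all base vectors of slot $y$. Call a vertex *light* if its slots satisfy $\sum_y\bar\nu_y\le g^2$. Averaged over the conditioning, the expected sum over both ends of $e$ is at most $4g$. Hence both ends are light with probability at least $1-4/g$.

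At each light vertex, independently choose a slot so that $y$ has probability at least $\bar\nu_y/g^2$. Choose arbitrarily at the other vertices. Lemma 1(b) gives

$$
\mathbb E_e\Big[\mathbf 1_{\text{both ends light}}\sum_{y\sim y'}\bar\nu_y\bar\nu_{y'}\Big]\le g^4g^{-25}=g^{-21}.
$$

For a uniform base vector of a fixed slot, the indices $i_1,\dots,i_d$ are independent. The $d$ functions $\mathbb E[\nu\mid i_\kappa]-\bar\nu_y$ are therefore orthogonal projections of $\nu$ onto mutually orthogonal spaces, and their second moments sum to at most $g^6$. A uniform edge at a vertex has a uniform register, so $\mathbb E|\nu_y-\bar\nu_y|\le g^3/\sqrt d$.

Replacing $\bar\nu$ by $\nu$ thus changes the sum over matching pairs by at most $2Q^2g^6/\sqrt d\le g^{-21}$ in expected absolute value. Markov's inequality proves (13).

Fix a block that satisfies (11)–(13), and write $\rho_s=\rho_{\mathcal B}(u_s)$.

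**Step 3: shorten every column of $B$.** Form the matrix $(\hat u_s(\phi))$, with $\phi$ ranging over the members of the block. Set the heavy rows to zero, and then delete the columns of norm less than $1/Q$. At most $g^2Q^2k$ columns remain. By (11) and (13), the result is an inconsistent pattern. Take $F$ and $\Pi_0$ from Lemma 6.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by:

* the kernel of $\Pi_0$;
* the vectors $F\phi$ for heavy members $\phi$, of which there are at most $k/g$;
* the vectors $F\rho_s$ with $|\rho_s|\ge1/Q$, of which there are at most $g^2Q^2k/c=g^2k/Q$;
* the left singular vectors of $FP_{\mathcal B}\Lambda\iota_{\mathcal B}$ with singular value above $\tau^{-1/8}$, of which there are at most $9qk\tau^{-1/4}$.

The corank of $\Pi$ is $o(k)$. Put

$$
f_s=\sqrt k\,\Pi FP_{\mathcal B}u_s,\qquad x_s=|f_s|^2/k.
$$

Lemmas 5 and 6, together with (7), give for every $s$

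$$
\sqrt{x_s}\le4g^{-2}+O(\sqrt q/Q)\le1/g.
$$

For each $w\in\Omega$, the column $\iota_{\mathcal B}w$ lies in $\mathrm{conv}\{\pm b_s\}$. Apply the map $\Pi FP_{\mathcal B}(I-\Lambda)$. Since $F\iota_{\mathcal B}=I$, the vector $\Pi w$ lies within $2\tau^{-1/8}$ of $\mathrm{conv}\{\pm f_s\}$.

Discard the vectors with $|f_s|\le c_0/2$. Every $\Pi w$ is still within $c_0$ of the symmetric convex hull of the remaining vectors and the origin. By (12), at most $36q\tau^2k^2/c_0^2\le k^3$ vectors remain.

**Step 4: apply Lemma 2.** We have $|f_s|^2\le k/g^2\le c_0k$. It remains to bound $\sum_se^{-c_0/x_s}$ over the remaining vectors.

The terms with $x_s\le1/\tau$ contribute at most $k^3e^{-c_0\tau}\le1$.

For the other terms, let $\sigma_s=\sum_{\phi\text{ member}}\hat u_s(\phi)\phi$. Lemma 5 gives $\sqrt{x_s}\le3\sqrt q\,(|\sigma_s|+|\rho_s|+2/\tau)$, and therefore $x_s\le72q(|\sigma_s|^2+|\rho_s|^2)$. By (7) and (11), these $x_s$ sum to $O(qg^2k)$. The function $e^{-c_0/x}/x$ is increasing on $(0,g^{-2}]$. These terms therefore contribute at most

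$$
g^2e^{-c_0g^2}\cdot O(qg^2k)=o(k),
$$

because $q=g^{O(1)}$.

Thus $\Pi$ and the remaining vectors satisfy the hypotheses of Lemma 2, and Step 3 contradicts its conclusion. ∎

### Theorem 2

We have $M=N^{O(\log g)}$ and $c,d=g^{O(1)}$. Hence $\tau$, $k$, $m$ and $n$ are all $N^{g^{O(1)}}$, and $m\le n$.

The rotations can be sampled by orthogonalizing Gaussian matrices. With probability $1-o(1)$, all of these matrices have condition number $n^{O(1)}$. So, in time $n^{O(1)}$, we can produce a rational matrix $W'$ whose columns are within $1/m$ of those of $W$.

For a yes-graph, (2) and Lemma 4 give $\mathrm{opt}(W')\le32U+4\le36U$. For a no-graph, (2) and Lemma 7 give $\mathrm{opt}(W')\ge gU/4-1\ge gU/5$. ∎

### Theorem 1

An approximation within a factor less than $g/180$ distinguishes the two cases of Theorem 2.

For (a), take $g$ to be a sufficiently large constant. The reduction then runs in polynomial time.

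For (b), take $g=\lceil\log N\rceil$. The reduction runs in quasi-polynomial time, and $\log n\le(\log N)^A$ for an absolute constant $A$. Choose $\alpha=1/(2A)$. Then $(\log n)^\alpha<g/180$ for large $N$, and a running time that is quasi-polynomial in $n$ is quasi-polynomial in $N$. ∎

### Theorem 3

For a yes-graph, Lemma 4 and the proof of (2) decompose $W'$ with cost at most $36U$ and inner dimension $r_0=\tau m/Q+m$. All rows of the left factor have equal norm.

**(a)** Replace $W'$ by $W'\oplus b^{-1}I_b$, where $b=\lceil r_0/(\theta-1)\rceil$. In the yes case, the cost grows by at most one, and the inner dimension is $r_0+b\le\theta b$. This is at most $\theta$ times the rank of the new workload, and zero rows can be added to $L$ as needed. In the no case, restricting any decomposition to the original rows and columns preserves the lower bound.

**(b)** Replace $W'$ by $\lambda W'$, where $\lambda=\lceil m\gamma\rceil$. In the yes case, the relaxed optimum is at most $36\lambda^2U$. In the no case, (2) shows that it is at least $\lambda^2(gU/20-1)$.

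**(c)** The largest squared row norm of $B$ is at least $\|B\|_F^2/m$, with equality for the decomposition in the yes case.

Each variant retains a gap of $\Omega(g)$ with at most a polynomial increase in size. The proof of Theorem 1 therefore applies. ∎
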